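# WHEN IS SYMMETRY FREE IN CANDECOMP/PARAFAC? A SHARP THRESHOLD FOR SLABS OF ORDER FOUR OR MORE

Claude

*Autonomous unpublished manuscript*

For the 2 × 2 × 2 array of Kruskal, Harshman and Lundy, the Candecomp/Parafac loss keeps the same infimum when two of the component matrices are constrained to be equal, as in Indscal. We ask for which $p$ and $r$ this is so for every real array of symmetric $p\times p$ slabs, fitted with $r$ components and unconstrained weights. Apart from the single case $p=3$, $r=4$, which is left undecided, it is so if and only if $r=1$, $p\le2$, or $r\ge p(p-1)/2+2$. In these cases a formula for the infimum is obtained.

Key words: Indscal, Carroll–Chang claim, degenerate solutions, partially symmetric approximation.

Let $Z$ be a real array with $m$ symmetric $p\times p$ slabs $Z_1,\dots,Z_m$. Candecomp/Parafac (CP; Carroll & Chang, 1970; Harshman, 1970) is concerned with the loss

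$$f(X,Y,C)=\sum_{i=1}^m\|Z_i-XC_iY'\|^2, \tag{1}$$

where $X$ and $Y$ have $r$ columns $x_l$ and $y_l$, and the diagonal matrix $C_i$ holds row $i$ of $C$. Indscal adds the constraint $X=Y$. We leave $C$ unconstrained throughout, and write

$$\phi_r(Z)=\inf f(X,Y,C),\qquad \psi_r(Z)=\inf f(X,X,C). \tag{2}$$

Ten Berge, Kiers and de Leeuw (1988) examined the "KHL data" of Kruskal, Harshman and Lundy,

$$K_1=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad K_2=\begin{pmatrix}0&1\\1&0\end{pmatrix}. \tag{3}$$

They proved that $\phi_2=1$, and that this infimum can be approached with very different $X$ and $Y$. This undermined the practice of fitting Indscal by CP, which rests on the claim of Carroll and Chang that $X$ and $Y$ become proportional by themselves. They also noted in passing that $\psi_2=1$, so that nothing is gained by the asymmetry.

The present paper asks how far this last observation extends. Let us say that *symmetry is free at* $(p,r)$ if $\phi_r(Z)=\psi_r(Z)$ for every $m$ and every array of $m$ symmetric $p\times p$ slabs. It will be shown that, for $(p,r)\ne(3,4)$, symmetry is free if and only if

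$$r=1,\quad\text{or}\quad p\le2,\quad\text{or}\quad r\ge\tfrac12p(p-1)+2. \tag{4}$$

With $p=10$, for instance, 55 components always give a perfect fit. Symmetry is also free with 1 component and with 47 to 54 components, but with no number from 2 to 46.

Earlier work on the Carroll–Chang claim has mostly asked whether $X$ and $Y$ must be proportional. Ten Berge and Kiers (1991) showed that they need not be at global minima for non-Gramian slabs. Bennani Dosse and ten Berge (2008) treated one component, and ten Berge, Stegeman and Bennani Dosse (2009) treated perfect fit. As to the infima, the case $r=1$ is classical (see Friedland, 2013). For fully symmetric arrays, Friedland and Stawiska (2013) obtained symmetric best approximations of limited rank on an open set of data. Counterexamples are known for exact decompositions of such arrays (e.g., Lovitz, 2026) and under orthogonality constraints (Mickelin & Karaman, 2019). We are not aware of an earlier threshold for the equality of the infima in (2).

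## Eliminating C

Let $\mathcal S$ be the space of symmetric $p\times p$ matrices, of dimension $N=p(p+1)/2$. A matrix $uu'\ne0$ will be called a *square*. Squares span $\mathcal S$, so both infima vanish for $r\ge N$. From here on we assume $r\le N$. A quadratic form $Q(u)=u'Qu$ is said to *annihilate* $A$ if $\langle Q,A\rangle\equiv\operatorname{tr}QA=0$.

Consider the compact set of $r$-dimensional spaces of $p\times p$ matrices. Let $\mathcal C_r$ be the closure of the set of spaces spanned by matrices of rank one, and $\mathcal I_r$ the closure of the set of spaces spanned by squares. Optimizing $C$ projects each slab on the span of the $x_ly_l'$, and a span of dimension below $r$ can be enlarged. Hence

$$\phi_r(Z)=\min_{L\in\mathcal C_r}\sum_i\operatorname{dist}(Z_i,L)^2,\qquad \psi_r(Z)=\min_{L\in\mathcal I_r}\sum_i\operatorname{dist}(Z_i,L)^2. \tag{5}$$

Both $\mathcal C_r$ and $\mathcal I_r$ are invariant under nonsingular congruences $A\mapsto DAD'$. The following device will serve to contrive arrays.

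*Lemma 1.* Let $S$ be a subspace of $\mathcal S$, let $H_1,\dots,H_q\in\mathcal S$, and let $D$ be nonsingular. Define

$$J(L)=\sum_i\min_{A\in L}\|D(H_i-A)D'\|^2.$$

Suppose that some $L^\circ\in\mathcal C_r$ contains $S$, and that $J(L)>J(L^\circ)$ for every $L\in\mathcal I_r$ containing $S$. Then $\phi_r<\psi_r$ for an array of $q+\dim S$ symmetric slabs.

*Proof.* By congruence we may take $D=I$. Take as slabs the $H_i$ and $\omega$ times a basis of $S$. Then $\phi_r\le J(L^\circ)$ for all $\omega$. If also $\psi_r\le J(L^\circ)$ for all $\omega$, the minimizers in (5) accumulate, as $\omega\to\infty$, at some $L\in\mathcal I_r$ with $S\subset L$ and $J(L)\le J(L^\circ)$. This contradicts the hypothesis. ∎

## Explicit Infima for Many Components

For $w\in\mathbb R^m$ let $Z(w)=\sum_iw_iZ_i$, and let $\sigma(A)$ be the largest singular value of $A$. Appending zero slabs if necessary, assume $m\ge r$, and define

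$$b_r(Z)=\min\Big\{\|Z(w^1)\|^2-\sigma(Z(w^1))^2+\sum_{j>r}\|Z(w^j)\|^2\Big\}, \tag{6}$$

the minimum being over orthonormal bases $w^1,\dots,w^m$ of $\mathbb R^m$. Thus, after a rotation of the slabs, one slab is reduced to rank one, $r-1$ are kept, and the others are discarded.

The next lemma is a least squares form of the substitution method (Bürgisser, Clausen, & Shokrollahi, 1997). A similar argument for two components occurs in Yarotsky, Golikov and Gusev (2026).

*Lemma 2.* We have $\phi_r(Z)\ge b_r(Z)$.

*Proof.* Given $X$, $Y$ and $C$, choose $w^{r+1},\dots,w^m$ orthonormal and orthogonal to all columns of $C$. Choose a unit vector $w^1$ orthogonal to these and to columns $2,\dots,r$ of $C$, and complete the basis. The fitted array $A$ has $A(w^j)=0$ for $j>r$, and $A(w^1)$ has rank at most one. Since $f=\sum_j\|Z(w^j)-A(w^j)\|^2$, the Eckart–Young theorem gives the result. ∎

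To attain this bound we need to know when a single square is enough to place a space in $\mathcal I_r$. The idea that one real point may suffice is familiar from the study of typical ranks (Sumi, Miyazaki, & Sakata, 2017).

*Lemma 3.* If (4) holds, then every $r$-dimensional $L\subset\mathcal S$ that contains a square $uu'$ belongs to $\mathcal I_r$.

*Proof.* The cases $r=1$ and $r=N$ are trivial. If $p=r=2$, then $L$ is the space annihilated by a binary quadratic form with a real zero. That form is a limit of forms with two distinct real zeros, and the squares of those zeros span the corresponding spaces.

Otherwise, $c\equiv N-r$ satisfies $1\le c\le p-2$. Let $Q_1,\dots,Q_c$ be independent forms annihilating $L$. By congruence we may assume that $u$ has ones in positions $1,\dots,c$ and $p$, and zeros elsewhere. The forms

$$Q_i^s(\xi)=(1-s)Q_i(\xi)+s(\xi_i^2-\xi_p^2-i\,\xi_{c+1}\xi_p),\qquad i=1,\dots,c, \tag{7}$$

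vanish at $u$. Their Jacobian determinant at $u$ with respect to $\xi_1,\dots,\xi_c$ is a polynomial $\Delta(s)$, with $\Delta(1)=2^c$.

When $\Delta(s)\ne0$, the forms (7) annihilate an $r$-dimensional space $L_s\subset\mathcal S$. The equations $Q_i^s=0$, $\xi_p=1$ then determine $\xi$ near $u$ as an analytic function of $t=(\xi_{c+1},\dots,\xi_{p-1})$. The squares $\xi(t)\xi(t)'$ lie in $L_s$, and have the same span as their Taylor coefficients. These coefficients are rational in $s$, with powers of $\Delta(s)$ as denominators.

For $s=1$ we have $\xi_i=(1+i\,\xi_{c+1})^{1/2}$, $i=1,\dots,c$. Analytic continuation around $\xi_{c+1}=-1/i$ changes the sign of $\xi_i$ only. A linear relation among the $r$ products $\xi_a\xi_b$ ($a\le b$) other than $\xi_1^2,\dots,\xi_c^2$ therefore splits into relations among products with the same square root factors. Each of these is a relation among distinct monomials in $t$, and hence trivial.

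It follows that some $r\times r$ minor of Taylor coefficients is nonzero at $s=1$, and hence at all but finitely many $s$. For such $s$, $L_s$ is spanned by squares. Finally, $L_s\to L$ as $s\to0$. ∎

*Theorem 1.* If $r\le N$ and (4) holds, then $\phi_r(Z)=\psi_r(Z)=b_r(Z)$ for every array of symmetric slabs.

*Proof.* Take an optimal basis in (6). The symmetric matrix $Z(w^1)$ has a best rank-one approximation $\lambda uu'$, with $u\neq 0$. Let $L\subset\mathcal S$ be an $r$-dimensional space containing $uu'$ and $Z(w^2),\dots,Z(w^r)$. By Lemma 3, $L\in\mathcal I_r$, so (5) gives $\psi_r\le b_r$. By Lemma 2, $b_r\le\phi_r\le\psi_r$. ∎

For example, let the slabs be an orthonormal basis of the symmetric matrices of trace zero, with $p\ge2$ and $r=N-1$. The maximum of $\sigma(Z(w))^2$ over unit vectors is $(p-1)/p$, so both infima equal $1/p$. The case $p=2$, multiplied by $\sqrt2$, is the array (3), and we recover the infimum 1.

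## Contrived 3 × 3 Slabs for Two and Three Components

We now turn to the necessity of (4). The first example uses the triangular form of two-slab arrays (see Stegeman & De Lathauwer, 2009). Let $e_1,e_2,e_3$ be the unit vectors of $\mathbb R^3$.

*Lemma 4.* For all large $\omega$ we have $\phi_2<\psi_2$ for the array

$$Z_1=\begin{pmatrix}\omega+\omega^{-1}&0&0\\0&\omega&0\\0&0&-\omega\end{pmatrix},\qquad Z_2=\begin{pmatrix}0&0&1\\0&1&0\\1&0&0\end{pmatrix}. \tag{8}$$

*Proof.* For orthonormal pairs $(u_1,u_2)$ and $(v_1,v_2)$ let

$$F=\sum_{k=1}^2\sum_{i\le j}(u_i'Z_kv_j)^2.$$

This is the sum of squares of the slabs after projection on the span of $u_1v_1'$, $u_1v_2'$ and $u_2v_2'$. A generic pair of upper triangular $2\times2$ matrices has distinct real generalized eigenvalues, and so forms an array of rank two. Hence $\|Z\|^2-\phi_2\ge F$ for all pairs.

On the other hand, any $x_1x_1'$ and $x_2x_2'$ lie in such a span. It suffices to take both pairs in one plane containing $x_1$ and $x_2$, with $u_1$ along $x_1$ and $v_2$ along $x_2$. Hence $\|Z\|^2-\psi_2$ is at most the maximum of $F$ over pairs that span the same plane.

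Let $B=\operatorname{diag}(1,1,-1)$. Uniformly in the pairs, $F=\omega^2F_0+2F_1+F_2+O(\omega^{-2})$, where

$$F_0=\sum_{i\le j}(u_i'Bv_j)^2,\quad F_1=\sum_{i\le j}(u_i'Bv_j)(u_i'e_1)(e_1'v_j),\quad F_2=\sum_{i\le j}(u_i'Z_2v_j)^2.$$

We have $F_0\le2$, with equality if and only if $u_j=\pm Bv_j$ for $j=1,2$. In that case

$$F_1=(e_1'v_1)^2+(e_1'v_2)^2\le1,\qquad F_2=\tau(v)\equiv\sum_{i\le j}(v_i'BZ_2v_j)^2.$$

Let $\tau^*$ be the maximum of $\tau$. With $g=(\sqrt3e_2+e_3)/2$, the pair $v_1=(e_1+g)/\sqrt2$, $v_2=(e_1-g)/\sqrt2$ gives $\tau=(9+49+9)/64$. Thus $\tau^*>1$.

The matrix $BZ_2=e_2e_2'+e_1e_3'-e_3e_1'$ commutes with rotations about $e_2$. Therefore $\tau^*$ is attained by a pair whose plane contains $e_1$, and

$$\|Z\|^2-\phi_2\ge2\omega^2+2+\tau^*+O(\omega^{-2}). \tag{9}$$

Suppose that $\psi_2=\phi_2$ along a sequence $\omega\to\infty$. By (9) and compactness, there are pairs spanning the same plane with $F_0=2$ and $2F_1+F_2\ge2+\tau^*$. This plane is invariant under $B$, contains $e_1$, and has $\tau(v)=\tau^*$. It must be spanned by $e_1,e_2$ or by $e_1,e_3$. In both cases $\tau(v)\le1$, a contradiction. ∎

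For three components, the KHL data themselves can be used. They need only a border of zeros and one more slab.

*Lemma 5.* For small $t>0$ and sufficiently large $\omega$ (depending on $t$), we have $\phi_3<\psi_3$ for the array

$$Z_1=\begin{pmatrix}K_1&0\\0&0\end{pmatrix},\quad Z_2=\begin{pmatrix}K_2&0\\0&0\end{pmatrix},\quad Z_3=\omega P_t,\quad\text{where } P_t=\operatorname{diag}(1,1,-t^2). \tag{10}$$

*Proof.* We use Lemma 1 and its proof, with $S$ spanned by $P_t$, $H_i=Z_i$ ($i=1,2$) and $D=I$. For $\theta_l=2\pi l/3$, $l=1,2,3$, let

$$x_l=3^{-1/2}(\sqrt2\cos\theta_l,\ \sqrt2\sin\theta_l,\ t)',\qquad y_l=3^{-1/2}(\sqrt2\cos\theta_l,\ \sqrt2\sin\theta_l,\ -t)',$$

and let $L^\circ$ be spanned by the $x_ly_l'$. Their sum is $P_t$. Their combinations with weights $2\cos2\theta_l$ and $2\sin2\theta_l$ differ from $Z_1$ and $Z_2$ in the border only, each by a sum of squares of $4t^2$. Hence $J(L^\circ)\le8t^2$.

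Suppose that, along a sequence $t\to0$, some $L\in\mathcal I_3$ contains $P_t$ and has $J(L)\le8t^2$. Then $L$ contains matrices

$$A_i=\begin{pmatrix}K_i+O(t)&ta_i\\ta_i'&t^2d_i\end{pmatrix},\quad i=1,2,\qquad\text{with }\|a_1\|^2+\|a_2\|^2\le4.$$

The matrices $P_t^{-1}A_i$ commute and have real eigenvalues (cf. Strassen, 1983). Indeed, for a space spanned by three squares such matrices are simultaneously diagonalizable over the reals, and both properties pass to limits. A common similarity turns them into

$$M_i=\begin{pmatrix}K_i+O(t)&a_i\\-a_i'&-d_i\end{pmatrix}.$$

The upper blocks of $M_1M_2=M_2M_1$ read

$$a_1a_2'-a_2a_1'=K_1K_2-K_2K_1+O(t),\qquad d_2a_1-d_1a_2=K_1a_2-K_2a_1+O(t). \tag{11}$$

The first equation gives $\det(a_1,a_2)\to2$. In view of the bound on the lengths, a subsequence has $a_1\to(\alpha,\beta)'$ and $a_2\to(-\beta,\alpha)'$, with $\alpha^2+\beta^2=2$. The right side of the second equation then tends to $-2(\beta,\alpha)'$. So the $d_i$ converge, and their limits satisfy $d_1^2+d_2^2=4$.

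In the limit, $\operatorname{tr}M_i=-d_i$ and $\operatorname{tr}M_i^2=d_i^2-2$. Real eigenvalues require $3\operatorname{tr}M_i^2\ge(\operatorname{tr}M_i)^2$, that is, $d_i^2\ge3$ for both $i$. This is a contradiction. ∎

## Contrived Arrays for Four or More Components

In Lemma 5, CP produced the negative entry $-t^2$ from components with positive weights, which squares cannot do. We shall use this effect again with four components. The remaining components will be placed so that Indscal has too few real squares available to avoid those four.

Let $p=k+4$ with $k\ge0$, and let

$$r_0=\tfrac12p(p-1)+1=7+\tfrac12k(k+7).$$

Denote the coordinates of $\mathbb R^p$ by $(\xi_0,\xi_1,\xi_2,\eta,\zeta_1,\dots,\zeta_k)$, and let $e$ be the unit vector for $\eta$. The lower right $k\times k$ block of a matrix will be called its $\zeta$-block. Let $h_1,\dots,h_4$ be the vectors $(1,\pm1,\pm1,0,\dots,0)'$, and let $\varepsilon_l$ be the product of the two signs in $h_l$. Then $\sum_l\varepsilon_lh_l=0$, and any three of the $h_l$ are independent.

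Put $T_l=h_le'+eh_l'$. The matrices $h_lh_l'$ and $T_l$ span a space $\mathcal T$ of dimension 7, which is annihilated by

$$Q=\eta^2-\|\zeta\|^2. \tag{12}$$

We shall need the general position theorem, in the following form. *Let $V$ be an irreducible complex projective variety of dimension $d\ge1$, not contained in a hyperplane. For all $\Lambda$ in a nonempty Zariski open set of projective subspaces of codimension $d$, any $\dim\Lambda+1$ or fewer distinct points of $V\cap\Lambda$ are linearly independent.* For curves, see Arbarello, Cornalba, Griffiths and Harris (1985, p. 109). The general case reduces to that of curves by taking general hyperplane sections (Harris, 1992, Proposition 18.10).

*Lemma 6.* Let $n$ be the even one of the numbers $r_0-8$ and $r_0-7$. There are real quadratic forms $G_1,\dots,G_{k+2}$ with the following properties.

(a) Each $G_i$ annihilates $\mathcal T$ and $ee'$. The Jacobian of the $G_i$ with respect to $(\xi_1,\xi_2,\zeta)$ is nonsingular at each $h_l$.

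(b) Up to scale, the real common zeros of $Q$ and the $G_i$ are the $h_l$ and $n$ points $v_1,\dots,v_n$ with $\xi_0=1$ and $\zeta\ne0$. Each $v_j$ is simple, that is, the Jacobian of the $p-1$ forms on the hyperplane $\xi_0=1$ is nonsingular there.

(c) The squares $v_jv_j'$ are linearly independent modulo $\mathcal T$.

(d) If $n=r_0-8$, their $\zeta$-blocks span the symmetric $k\times k$ matrices.

*Proof.* For $k=0$ we have $n=0$, and we take $G_i=\xi_i^2-\xi_0^2$, $i=1,2$. For $k=1$ we have $n=4=r_0-7$, and we take

$$G_1=\xi_1^2-\xi_0^2+\zeta(\xi_0-\xi_2)-\tfrac12\zeta(\zeta-\eta),$$
$$G_2=\xi_2^2-\xi_0^2+\zeta(\xi_0-\xi_1)-\tfrac1{32}\zeta(\zeta-\eta),\qquad G_3=\zeta(\zeta-\xi_0).$$

A zero other than the $h_l$ has $\zeta=\xi_0=1$ and $\eta=\pm1$. Eliminating $\xi_2$ leaves $\xi_1^4-\xi_1=0$ for $\eta=1$, and $(\xi_1^2-2\xi_1+\frac34)(\xi_1^2+2\xi_1+\frac54)=0$ for $\eta=-1$. The real solutions are

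$$(\xi_1,\xi_2,\eta)=(0,0,1),\quad(1,1,1),\quad(\tfrac32,\tfrac54,-1),\quad(\tfrac12,-\tfrac34,-1).$$

They are simple and affinely independent. Hence the last rows of the $v_jv_j'$ are independent, which gives (c).

For $k\ge2$ we start from

$$G_1=\xi_1^2-\xi_0^2,\qquad G_2=\xi_2^2-\xi_0^2+\lambda\Gamma,\qquad G_{2+i}=\zeta_i(\zeta_i-\xi_0), \tag{13}$$

where $\Gamma=(\sum_i\zeta_i)\,\ell(\xi_1,\eta,\zeta)$ and $\ell$ is a linear form. These forms satisfy (a). There is no zero with $\xi_0=0$, and the zeros with $\zeta=0$ are the $h_l$.

For the other zeros, with $\xi_0=1$, there are $4(2^k-1)$ choices of $\xi_1=\pm1$, nonzero $\zeta\in\{0,1\}^k$ and $\eta=\pm\|\zeta\|$. For each choice it remains to solve $\xi_2^2=1-\lambda\Gamma$. A generic $\ell$ close to $\sum_i\zeta_i$ makes the values of $\Gamma$ at these choices positive and distinct. Since $n\le8(2^k-1)$, we can choose $\lambda$ so that $1-\lambda\Gamma$ is positive for exactly $n/2$ choices and negative for the rest. This gives (b).

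Now perturb the $G_i$ slightly among the forms that annihilate $\mathcal T$ and $ee'$. The simple zeros persist, and by compactness no real zero appears away from the old ones. The perturbed $G_i$ still vanish on the lines $h_l+\eta e$. By the implicit function theorem, they have no other zeros with $\xi_0=1$ near the $h_l$. On these lines $Q=\eta^2$. Thus (a) and (b) are preserved.

It remains to obtain (c) and (d) from such a perturbation. Let $W$ be the space of complex symmetric matrices annihilated by $Q$, taken modulo the complex span of $\mathcal T$. Let $V$ be the closure, in the projective space of $W$, of the set of classes of $uu'$ with $Q(u)=0$ and $\zeta\ne0$. The complex quadric $Q=0$ is irreducible, because $Q$ has rank at least three, and the only quadratic forms vanishing on it are multiples of $Q$. Hence $V$ is irreducible and lies in no hyperplane. When $\zeta\ne0$, the last $k$ rows of $uu'$ determine $u$ up to scale. Hence $\dim V=p-2$, and the $v_j$ give distinct points of $V$.

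Every linear functional on $W$ is given by a form that annihilates $\mathcal T$ and $ee'$, since a multiple of $Q$ can be subtracted. The $G_i$ therefore cut out a subspace $\Lambda$ of codimension $p-2$, with $\dim\Lambda+1=r_0-7$. An arbitrarily small real perturbation puts $\Lambda$ in any given nonempty Zariski open set. The general position theorem now gives (c).

For (d), note that $n\ge k(k+1)/2$ and that every $\zeta$ occurs on the quadric. The $n$-tuples of points of $V$ whose $\zeta$-blocks fail to span thus form a variety of dimension less than $n(p-2)$. The subspaces $\Lambda$ through a given independent $n$-tuple form a family of codimension $n(p-2)$. A general $\Lambda$ therefore contains no independent $n$-tuple that fails to span. ∎

Fix such forms. For $4\le r\le r_0$ we define a space $S_0$ of dimension $r-4$, as follows.

- If $r\le7$, it is spanned by $T_1,\dots,T_{r-4}$.
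- If $7<r\le n+7$, it is spanned by $T_1,T_2,T_3$ and the $v_jv_j'$ with $j\le r-7$.
- If $r=r_0=n+8$, it is spanned by $T_1,T_2,T_3$, all $v_jv_j'$, and one more matrix $M$.

To obtain $M$, note that $Q$ and the $G_i$ annihilate a subspace of $\mathcal S$ of dimension at least $N-p+1=r_0$. We take $M$ in that subspace, outside the span of $\mathcal T$ and the $v_jv_j'$. By (d), we may assume that its $\zeta$-block is zero.

In all cases

$$L_*=S_0\oplus\operatorname{span}\{h_1h_1',\dots,h_4h_4'\} \tag{14}$$

has dimension $r$, and is annihilated by $Q$ and the $G_i$.

*Lemma 7.* If $L_\nu\in\mathcal I_r$ and $L_\nu\to L_*$, then for $l=1,\dots,4$ there are vectors $u_{l\nu}\to h_l$ whose squares lie in $L_\nu$.

*Proof.* Otherwise, along a subsequence, $L_\nu$ contains no $uu'$ with $u$ in a fixed small closed ball about some $h_l$. This is an open condition on $L_\nu$, so we may assume that $L_\nu$ is spanned by $r$ squares. We may also assume that the $r$ corresponding directions converge. The squares of the limits lie in $L_*$. By (b) and (c), each limit is therefore an $h_l$ or one of the $v_j$ used in $S_0$. It suffices to show that every $h_l$ occurs.

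There are forms $G_{i\nu}\to G_i$ and $Q_\nu\to Q$ that annihilate $L_\nu$, and the $r$ directions are distinct common zeros of these forms. At most one of them tends to any given $v_j$, because $v_j$ is simple.

Near $h_l$, on $\xi_0=1$, the zeros of the $G_{i\nu}$ form an arc parametrized by $\eta$, by (a). These arcs converge, with their derivatives, to the line $h_l+\eta e$, on which $Q=\eta^2$. So $Q_\nu$ is eventually strictly convex along the arc, and at most two directions tend to $h_l$. If two do, the difference quotient of their squares shows that $T_l\in L_*$.

If $r\ge7$, at most $r-7$ directions tend to the $v_j$. At least seven then tend to the $h_l$, so all four occur. If $r<7$, no $v_j$ occurs, and $T_l\in L_*$ only for $l\le r-4$. All four $h_l$ are then needed to accommodate $r$ directions. ∎

*Lemma 8.* For $p\ge4$ and $4\le r\le r_0$ there is an array of $r$ symmetric slabs with $\phi_r<\psi_r$.

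*Proof.* We first construct the CP solution. Let $x_l=h_l+t\varepsilon_le$ and $y_l=h_l-t\varepsilon_le$. Then

$$x_ly_l'=h_lh_l'-t^2ee'+t\varepsilon_l(eh_l'-h_le'). \tag{15}$$

The mean of these four matrices is the symmetric matrix

$$P_t=\tfrac14\sum_lh_lh_l'-t^2ee'.$$

Let $S$ be spanned by $S_0$ and $P_t$, and let $L^\circ$ be spanned by $S_0$ and the matrices (15). Then $S\subset L^\circ$, and $\dim L^\circ=r$ for small $t$.

To see that $L^\circ\in\mathcal C_r$, we use

$$(x_l\pm se)(y_l\pm se)'=x_ly_l'+s^2ee'\pm sT_l. \tag{16}$$

As $s\to0$, each $T_l$ in $S_0$ is obtained from one additional matrix of rank one. This settles the cases without $M$.

If $M$ is present, write the eight matrices (16) as $a_\alpha b_\alpha'$. They satisfy $\sum_\alpha\lambda_\alpha a_\alpha b_\alpha'=0$, with coefficients $\lambda_\alpha=\pm\varepsilon_l$. For $s\neq0$, the $a_\alpha$ span the subspace $\zeta=0$, and so do the $b_\alpha$. Since the $\zeta$-block of $M$ vanishes, we can write $M=\sum_\alpha\lambda_\alpha(c_\alpha b_\alpha'+a_\alpha d_\alpha')$ for suitable vectors $c_\alpha,d_\alpha$. Then

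$$\sum_\alpha\lambda_\alpha(a_\alpha+\delta c_\alpha)(b_\alpha+\delta d_\alpha)'=\delta M+O(\delta^2).$$

The span of these eight perturbed matrices and the $n$ squares $v_jv_j'$ tends to $L^\circ$ when first $\delta\to0$ and then $s\to0$. So $L^\circ\in\mathcal C_r$ in this case too.

We apply Lemma 1 with $H_i=h_ih_i'-h_4h_4'$, $i=1,2,3$, and

$$D=\operatorname{diag}(\kappa,\kappa,\kappa,\kappa^2,1,\dots,1),$$

where $\kappa\in(0,1)$ is a small constant. By (15), $J(L^\circ)\le72\kappa^6t^2$. Suppose that the hypothesis of Lemma 1 fails along a sequence $t\to0$. Then there are spaces $L_t\in\mathcal I_r$ that contain $S$ and three matrices $H_i+E_i$ with $\|DE_iD\|\le9\kappa^3t$. Below, $c_1,c_2,c_3$ are constants independent of $\kappa$, and $t$ is small enough for the given $\kappa$.

Apart from the $(\xi,\eta)$, $(\eta,\xi)$ and $(\eta,\eta)$ entries, all entries of $E_i$ are at most $9\kappa t$ in absolute value. By (a), the forms $G_j$ have no terms in $\xi_0\eta$, $\xi_1\eta$, $\xi_2\eta$ or $\eta^2$. Hence

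$$|\langle G_j,E_i\rangle|\le c_1\kappa t. \tag{17}$$

Moreover, $E_i\to0$. A basis of $S_0$, together with $P_t$ and the $H_i+E_i$, thus tends to a basis of $L_*$. It is therefore a basis of $L_t$, and $L_t\to L_*$.

By Lemma 7, $L_t$ contains squares $u_lu_l'$ with $u_l\to h_l$, and we scale $u_l$ so that $\xi_0=1$. The coordinates of $u_lu_l'$ in the above basis tend to those of $h_lh_l'$ in the limiting basis, which do not depend on $\kappa$. Since $G_j$ annihilates $S$ and the $H_i$, (17) gives $|G_j(u_l)|\le c_2\kappa t$.

The $G_j$ vanish on the line $h_l+\eta e$, and their Jacobian in the transverse directions is nonsingular. So $u_l$ lies within distance $c_3\kappa t$ of this line, on which $\zeta=0$. Consequently,

$$Q(u_l)\ge-c_3^2\kappa^2t^2. \tag{18}$$

Finally, $L_t$ is also the direct sum of $S_0$ and the span of the four squares $u_lu_l'$. Hence $P_t=A+\sum_l\gamma_lu_lu_l'$, with $A\in S_0$ and $\gamma_l\to\frac14$. Applying $Q$ and using (18), we obtain

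$$-t^2=\sum_l\gamma_lQ(u_l)\ge-2c_3^2\kappa^2t^2.$$

This is impossible when $2c_3^2\kappa^2<1$. For such $\kappa$, Lemma 1 yields an array with $3+\dim S=r$ slabs. ∎

*Theorem 2.* Let $(p,r)\ne(3,4)$. Symmetry is free at $(p,r)$ if and only if (4) holds. If (4) fails, then $\phi_r<\psi_r$ on a nonempty open set of arrays of $r$ symmetric $p\times p$ slabs.

*Proof.* Sufficiency follows from Theorem 1 and the trivial case $r>N$. Bordering all slabs with zeros changes neither infimum. Thus Lemmas 4 and 5 cover $r=2,3$ for all $p\ge3$, and Lemma 8 covers the remaining cases with $p\ge4$. Both infima are squared distances to fixed sets, and hence continuous in $Z$. ∎

## Consequences for the Carroll–Chang Claim

The KHL data satisfy (4), and yet allow asymmetric accumulation points. The last result shows that, under (4), such data are exceptional. The differentiability argument is taken from Friedland and Stawiska (2013).

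*Theorem 3.* Let (4) hold, with $r\le N$ and $m\ge r$. For almost every array of $m$ symmetric slabs, the following is true. If $f(X,Y,C)$ tends to its infimum along a sequence in which $X$ and $Y$ have columns of unit length, then every accumulation point of $(X,Y)$ has $y_l=\pm x_l$ for all $l$.

*Proof.* On the space of arrays with symmetric slabs, $\phi_r(Z)-\|Z\|^2$ is the infimum of the affine functions $\|A\|^2-2\langle Z,A\rangle$, where $A$ runs over the CP arrays. It is concave, and hence differentiable almost everywhere. Let $Z$ be a point of differentiability whose slabs span at least $r$ dimensions.

For every optimal limit $A$ of CP arrays, the gradient at $Z$ is $-2$ times the symmetric part of $A$. So all optimal limits have the same symmetric part. By Theorem 1 one of them, say $A^*$, has symmetric slabs. A nonzero skew part would add to the loss, so $A^*$ is the only optimal limit.

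The slabs of $A^*$ span $r$ dimensions. Otherwise $A^*\ne Z$, and we could lower the loss by adding a multiple of a suitable square to one slab. By Lemma 3 the new slabs would still lie in a member of $\mathcal I_r$, contradicting optimality.

Along the given sequence the fitted arrays tend to $A^*$, and their slabs lie in the span of the $r$ matrices $x_ly_l'$. This span must therefore tend to that of the slabs of $A^*$. It follows that every accumulation point of $x_ly_l'$ is symmetric. ∎

Under the conditions of Theorem 3, then, the Carroll–Chang claim holds for almost all data, degenerate or not, provided that the loss tends to its infimum. Whether a particular run of the CP algorithm achieves this is a separate matter. When (4) fails and $(p,r)\ne(3,4)$, there is an open set of data on which CP fits strictly better than any Indscal solution. No attempt has been made to make those data Gramian.

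The case $p=3$, $r=4$ remains open. It lies at $r=p(p-1)/2+1$, where a generic $r$-dimensional subspace of $\mathcal S$ contains only finitely many squares up to scale (ten Berge, Sidiropoulos, & Rocci, 2004; Choulakian, 2010). Lemma 3 does not extend to that value of $r$, and the construction of Lemma 8 requires four coordinates.
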